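\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ALP}{A_{\mathrm{LP}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{FairMean Revisited: A Short Proof of Stationarity\\ under Label Poisoning Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giving more weight to high-loss clients can make distributed learning fairer, but it can also strengthen clients whose labels are corrupted. The FairMean method of Zheng, Zhang, and Liu caps these weights, and its main guarantee is an average-stationarity bound under label poisoning. We give a simpler proof of that bound, consisting of one vector identity, one chain of scalar inequalities, and the usual telescoping sum. The proof does not need smoothness of the transformed objective. Under the original assumptions and for the full stepsize range, it also reduces the contribution $2\kappa G$ in the attack term to $\kappa G$, where $\kappa$ is the width of the range of weights and $G$ bounds the regular gradients.
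\end{abstract}

\section{Introduction}
\label{sec:introduction}

In distributed learning, a server builds one model from updates that clients compute on their own data~\cite{mcmahan}. A small average loss can conceal clients that the model serves badly. Fairness-aware objectives such as $q$-FFL~\cite{qffl} therefore apply a convex increasing transformation to each local loss, so that a client with a larger loss has more influence on the update.

Corrupted clients can benefit from this influence too. One response is to screen the weighted updates: H-nobs~\cite{hnobs} uses their norms, and FUSE~\cite{fuse} compares them with trusted class directions. Another is to keep every update and rely on the limited power of the attack. For label poisoning, Peng et al.~\cite{peng} bound the learning error of the unweighted mean by $O(\delta^2A^2)$, where $\delta$ is the fraction of poisoned clients and $A$ bounds the disturbance of their gradients.

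Recent work by Zheng, Zhang, and Liu~\cite{fairmean} introduces FairMean, which combines the mean with bounded loss-dependent weights. Its main result~\cite[Theorem~2]{fairmean} bounds the average squared gradient of the transformed objective. The proof given there, the only one known to us, has two preparatory parts. The first bounds the error of the server direction by comparing the regular and the poisoned messages separately with the unweighted regular gradient. The second shows that the transformed objective is smooth, through successive Lipschitz estimates for the losses, their weights, and the weighted gradients. These parts make up most of the argument, which leads to a question: \textbf{can each round be analyzed directly from the weights and gradients at the current model?}

We show that it can. Our contributions are: \emph{(i)} an identity that replaces the first part and gives the best possible bound on the error of the server direction; \emph{(ii)} a three-line scalar estimate that makes the second part unnecessary and yields the full theorem with a smaller attack term; and \emph{(iii)} an example in which our proof applies although the transformed objective is not smooth.

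The tools are classical. Linearizing the inner function of a composition, and paying for this with the Lipschitz constant of the outer function, comes from the analysis of prox-linear methods; see Drusvyatskiy and Paquette~\cite[Lemma~3.2]{dp}. The two curvature terms that arise have counterparts in the Hessian computation for $q$-FFL~\cite[Lemma~3]{qffl}. Extracting the factor $\delta$ from the error of a mean follows~\cite{peng,fairmean}. Our last step, completing a square and telescoping, is the same as in~\cite{fairmean} and is standard for biased gradient descent~\cite[Lemmas~2--3]{as}. Every estimate we use is proved below.

\section{Problem Formulation}
\label{sec:problem}

We work in the setting of~\cite{fairmean}. The clients $1,\ldots,n$ are partitioned into a regular set $\cR$ of size $r\ge1$ and a poisoned set $\cP$ of size $p\ge0$, and $\delta:=p/n$. Each $i\in\cR$ holds a differentiable loss $f_i:\mathbb R^d\to[0,\infty)$, and
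\[
F_{\cR}(w):=\frac1r\sum_{i\in\cR}f_i(w).
\]
All norms are Euclidean.

\begin{definition}
In the label poisoning model of~\cite{peng,fairmean}, each $j\in\cP$ runs the algorithm faithfully, but with a differentiable loss $\widetilde f_j:\mathbb R^d\to[0,\infty)$ formed from corrupted labels.
\end{definition}

The loss that client $i$ actually uses is denoted by $\widehat f_i$. It equals $f_i$ on $\cR$ and $\widetilde f_i$ on $\cP$.

\section{Revisiting FairMean}
\label{sec:method}

Fix $\kappa,\tau>0$, which we suppress in the notation. For $z\ge0$, the transformation and the weight of~\cite{fairmean} are
\[
\phi(z):=z+\kappa\bigl[z-\tau\log(1+z/\tau)\bigr],
\qquad
a(z):=\phi'(z)=1+\frac{\kappa z}{z+\tau}.
\]
Given $w^0$, a stepsize $\alpha>0$, and $T\ge1$, FairMean computes for $t=0,\ldots,T-1$
\begin{equation}
v_i^t:=a\bigl(\widehat f_i(w^t)\bigr)\nabla\widehat f_i(w^t),
\qquad
u^t:=\frac1n\sum_{i=1}^n v_i^t,
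\qquad
w^{t+1}:=w^t-\alpha u^t.
\label{eq:update}
\end{equation}
Progress is measured by the transformed regular objective, whose gradient is the mean regular message:
\begin{equation}
\Phi(w):=\frac1r\sum_{i\in\cR}\phi(f_i(w)),
\qquad
g^t:=\nabla\Phi(w^t)=\frac1r\sum_{i\in\cR}v_i^t.
\label{eq:objective}
\end{equation}

We will apply $\phi$ to a linearized loss, which may be negative. We therefore set $\phi(z):=z$ and $a(z):=1$ for $z<0$, which changes neither the algorithm nor $\Phi$. Since $\phi(0)=0$, $a(0)=1$, and $0\le a'(z)=\kappa\tau/(z+\tau)^2\le\kappa/\tau$ for $z>0$, we have $\phi'=a$ on all of $\mathbb R$, and
\begin{equation}
1\le a(z)\le1+\kappa,
\qquad
|a(z)-a(z')|\le\frac{\kappa}{\tau}|z-z'|
\qquad(z,z'\in\mathbb R).
\label{eq:weight}
\end{equation}
In particular, $\phi$ is increasing and $\Phi\ge0$.

\section{Theoretical Analysis}
\label{sec:theory}

We begin with the two hypotheses of~\cite[Theorem~2]{fairmean}, and then state the deviation bound and the stationarity bound. Both are proved in Appendix~\ref{app:proofs}.

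\begin{assumption}
\label{ass:smoothness}
The iterates $w^0,\ldots,w^T$ lie in a convex set $\cW$ on which $\nabla f_i$ is $L$-Lipschitz for each $i\in\cR$.
\end{assumption}

\begin{assumption}
\label{ass:boundedness}
There are constants $G,\ALP\ge0$ such that, for all $w\in\cW$, $i\in\cR$, and $j\in\cP$,
\[
\|\nabla f_i(w)\|\le G,
\qquad
\|\nabla\widetilde f_j(w)-\nabla F_{\cR}(w)\|\le\ALP.
\]
\end{assumption}

Recall the textbook descent lemma~\cite[Lemma~1.2.3]{nesterov}: if $\nabla h$ is $M$-Lipschitz on the segment from $x$ to $x+s$, then
\begin{equation}
h(x+s)\le h(x)+\langle\nabla h(x),s\rangle+\frac M2\|s\|^2.
\label{eq:descent}
\end{equation}
It follows by integrating $\langle\nabla h(x+\theta s)-\nabla h(x),s\rangle\le M\theta\|s\|^2$ over $\theta\in[0,1]$. Thus, Assumption~\ref{ass:smoothness} gives
\begin{equation}
f_i(w^{t+1})\le f_i(w^t)+\langle\nabla f_i(w^t),w^{t+1}-w^t\rangle+\frac L2\|w^{t+1}-w^t\|^2
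\qquad(i\in\cR,\ 0\le t<T).
\label{eq:upper}
\end{equation}

\begin{lemma}
\label{lem:deviation}
If the bounds of Assumption~\ref{ass:boundedness} hold at $w^t$, then
\[
\|u^t-g^t\|\le\bar\epsilon,
\qquad
\bar\epsilon:=\delta\bigl[(1+\kappa)\ALP+\kappa G\bigr].
\]
\end{lemma}

The two terms reflect the two ways in which a poisoned message can differ from $g^t$. Its gradient is disturbed by at most $\ALP$, and its weight differs from any regular weight by at most $\kappa$.

\begin{theorem}
\label{thm:stationarity}
Suppose that Assumptions~\ref{ass:smoothness}--\ref{ass:boundedness} hold and that $\alpha L_\Phi\le1$, where $L_\Phi:=(1+\kappa)L+(\kappa/\tau)G^2$. Then the iterates~\eqref{eq:update} obey
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\|\nabla\Phi(w^t)\|^2
\le\frac{2\Phi(w^0)}{\alpha T}+\delta^2\bigl[(1+\kappa)\ALP+\kappa G\bigr]^2.
\label{eq:stationarity}
\end{equation}
\end{theorem}

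Theorem~2 of~\cite{fairmean} is this statement with $2\kappa G$ in place of $\kappa G$ in~\eqref{eq:stationarity}, so it follows at once. Our proof uses Assumption~\ref{ass:smoothness} only through~\eqref{eq:upper} with $L\ge0$, and Assumption~\ref{ass:boundedness} only at $w^0,\ldots,w^{T-1}$. Hence~\eqref{eq:stationarity} also holds under these weaker conditions.

\section{Examples}
\label{sec:examples}

Two examples with $d=1$ and $w^0=0$ show how the argument differs from that of~\cite{fairmean}. They specify the losses directly and play no part in the proofs.

\medskip
\noindent\textbf{Sharpness of the deviation bound.}
For $\eta>0$, let $b(w):=\eta(1+\sin(w/\eta))$, and take $f_i:=Gb$ for $i\in\cR$ and $\widetilde f_j:=\eta^{-1}+(G+\ALP)b$ for $j\in\cP$. Since $|b'|\le1$, Assumption~\ref{ass:boundedness} holds on $\mathbb R$. We have $b(0)=\eta$ and $b'(0)=1$. As $\eta\to0$, the regular weights at $w^0$ tend to $1$ and the poisoned weights tend to $1+\kappa$, so
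\[
u^0-g^0\longrightarrow\delta\bigl[(1+\kappa)(G+\ALP)-G\bigr]=\bar\epsilon.
\]
The bound in Lemma~\ref{lem:deviation} therefore cannot be lowered.

\medskip
\noindent\textbf{A transformed objective that is not smooth.}
Take one regular and one poisoned client, with
\[
f_1(w):=e^{-|w|^{3/2}},
\qquad
\widetilde f_2(w):=f_1(w)+1+\sin w.
\]
The derivative $f_1'$ is continuous, and for $w\ne0$,
\[
|f_1'(w)|=\tfrac32|w|^{1/2}f_1(w)\le\tfrac32,
\qquad
f_1''(w)=\bigl(\tfrac94|w|-\tfrac34|w|^{-1/2}\bigr)f_1(w)\le\tfrac94.
\]
Thus, $f_1(w)-\frac98w^2$ is concave, which gives~\eqref{eq:upper} with $L=9/4$. Assumption~\ref{ass:boundedness} holds on $\mathbb R$ with $G=3/2$ and $\ALP=1$, so our proof yields~\eqref{eq:stationarity} whenever $\alpha L_\Phi\le1$. However, $w^1=-\alpha a(2)/2\ne0$, and
\[
\frac{|\Phi'(w)-\Phi'(0)|}{|w|}\ge\frac{|f_1'(w)|}{|w|}\longrightarrow\infty
\qquad(w\to0).
\]
Hence $\Phi'$ is not Lipschitz on any convex set containing the iterates. The smoothness property on which the earlier proof rests is therefore not implicit in ours.

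\medskip
\noindent\textbf{Future work.}
The first example concerns the deviation in a single round. It does not show that the attack term in~\eqref{eq:stationarity} is optimal over many rounds, and we do not determine the best such term here.

\begin{thebibliography}{9}

\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas,
``Communication-efficient learning of deep networks from decentralized data,''
in \emph{AISTATS}, 2017.

\bibitem{qffl}
T.~Li, M.~Sanjabi, A.~Beirami, and V.~Smith,
``Fair resource allocation in federated learning,''
in \emph{ICLR}, 2020. arXiv:1905.10497.

\bibitem{hnobs}
G.~Zhou, P.~Xu, Y.~Wang, and Z.~Tian,
``H-nobs: Achieving certified fairness and robustness in distributed learning on heterogeneous datasets,''
in \emph{NeurIPS}, 2023.

\bibitem{fuse}
T.~Sun, J.~Liu, X.~Wei, Z.~Fang, W.~Chen, Q.~Yang, and X.~Zhang,
``FUSE: Fairness-aware update screening against Byzantine exploitation in $q$-fair federated learning,''
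arXiv:2610.20264, 2026.

\bibitem{peng}
J.~Peng, W.~Li, S.~Vlaski, and Q.~Ling,
``Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data,''
\emph{Journal of Machine Learning Research}, vol.~26, no.~27, pp.~1--51, 2025.

\bibitem{fairmean}
H.~Zheng, J.~Zhang, and Y.~Liu,
``FairMean: Promoting fairness in distributed learning under label poisoning attacks,''
arXiv:2609.26377, 2026.

\bibitem{dp}
D.~Drusvyatskiy and C.~Paquette,
``Efficiency of minimizing compositions of convex functions and smooth maps,''
\emph{Mathematical Programming}, vol.~178, pp.~503--558, 2019. arXiv:1605.00125.

\bibitem{as}
A.~Ajalloeian and S.~U. Stich,
``On the convergence of SGD with biased gradients,''
arXiv:2008.00051, 2020.

\bibitem{nesterov}
Y.~Nesterov,
\emph{Introductory Lectures on Convex Optimization: A Basic Course},
Kluwer, 2004.

\end{thebibliography}

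\appendix

\section{Supporting Proofs}
\label{app:proofs}

\emph{Proof of Lemma~\ref{lem:deviation}.}
Write $a_i:=a(\widehat f_i(w^t))$. By~\eqref{eq:objective}, the vectors $v_i^t-g^t$ with $i\in\cR$ sum to zero. Hence, with all gradients taken at $w^t$,
\[
u^t-g^t
=\frac1n\sum_{j\in\cP}(v_j^t-g^t)
=\frac1n\sum_{j\in\cP}\Bigl[a_j\bigl(\nabla\widetilde f_j-\nabla F_{\cR}\bigr)
+\frac1r\sum_{i\in\cR}(a_j-a_i)\nabla f_i\Bigr].
\]
All weights lie in $[1,1+\kappa]$, so each of the $p=\delta n$ brackets has norm at most $(1+\kappa)\ALP+\kappa G$.
\hfill$\square$

\bigskip
\noindent\emph{Proof of Theorem~\ref{thm:stationarity}.}
Fix $t<T$ and $i\in\cR$, and put $s:=w^{t+1}-w^t=-\alpha u^t$, $z:=f_i(w^t)$, and $\ell:=\langle\nabla f_i(w^t),s\rangle$. By the properties~\eqref{eq:weight} of $\phi'=a$,
\begin{align*}
\phi\bigl(f_i(w^{t+1})\bigr)
&\le\phi\bigl(z+\ell+\tfrac L2\|s\|^2\bigr)
&&\text{by~\eqref{eq:upper} and $\phi'\ge0$,}\\
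&\le\phi(z+\ell)+\tfrac{(1+\kappa)L}{2}\|s\|^2
&&\text{by $\phi'\le1+\kappa$,}\\
&\le\phi(z)+a(z)\ell+\tfrac{\kappa}{2\tau}\ell^2+\tfrac{(1+\kappa)L}{2}\|s\|^2
&&\text{by~\eqref{eq:descent} for $\phi$.}
\end{align*}
Here $a(z)\ell=\langle v_i^t,s\rangle$ and $\ell^2\le G^2\|s\|^2$. Averaging over $i\in\cR$ and using $\alpha L_\Phi\le1$, we obtain
\[
\Phi(w^{t+1})-\Phi(w^t)
\le\langle g^t,s\rangle+\frac{L_\Phi}{2}\|s\|^2
\le-\alpha\langle g^t,u^t\rangle+\frac\alpha2\|u^t\|^2
=\frac\alpha2\bigl(\|u^t-g^t\|^2-\|g^t\|^2\bigr).
\]
By Lemma~\ref{lem:deviation}, $\|g^t\|^2\le\frac2\alpha\bigl[\Phi(w^t)-\Phi(w^{t+1})\bigr]+\bar\epsilon^{\,2}$. Since $\Phi(w^T)\ge0$, averaging over $t=0,\ldots,T-1$ gives~\eqref{eq:stationarity}.
\hfill$\square$

\end{document}
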